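# The Limits of Distillation: How Much Adaptive Sensing Can Gain on Convex Signal Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distilled sensing shows that feedback can change the scaling laws of signal recovery under an energy budget. We determine how far this effect can go for convex signal classes. Suppose that accuracy $\varepsilon$ costs energy $\varepsilon^{-\gamma}$ with adaptive linear measurements. If $\gamma<4$, a fixed design does as well, up to a constant factor. At $\gamma=4$ the logarithmic gain of distilled sensing appears, and beyond it the gain can be polynomial. We find all possible pairs of adaptive and non-adaptive exponents, both for convex classes and for symmetric convex classes. In both cases distillation procedures attain the largest gain.

## 1 INTRODUCTION

Let $\mu$ be an unknown element of a known set $K\subset\ell_2$, observed through

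$$Y_t=\langle a_t,\mu\rangle+Z_t,\qquad \sum_t\|a_t\|^2\le E,\tag{1}$$

where the $Z_t$ are independent standard normal variables and $E$ is a budget of sensing energy. When every $a_t$ is a multiple of a coordinate vector, this is the model of Haupt, Castro and Nowak (2009). Their *distilled sensing* (DS) procedure repeatedly discards unpromising coordinates and concentrates the remaining energy on the survivors. It recovers sparse signals far below the amplitude $\sqrt{\log n}$ that a fixed design needs in dimension $n$ with budget $n$.

Later work measured the value of feedback one signal class at a time. For unstructured sparse vectors the gain is logarithmic and no more (Haupt et al., 2011; Arias-Castro et al., 2013; Castro, 2014; Malloy and Nowak, 2014). For some structured supports it is polynomial (Tánczos and Castro, 2013; Soni and Haupt, 2014). These results leave the general question open: when can feedback change a scaling law, and by how much?

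We answer this question for convex classes, which include smoothness balls, shape constraints and the usual relaxations of sparsity. Write $\varepsilon^{-\gamma_{\rm ad}}$ and $\varepsilon^{-\gamma_{\rm na}}$ for the energy needed to reach error $\varepsilon$ with and without feedback. The largest possible value of $\gamma_{\rm na}$ is as follows.

| $\gamma=\gamma_{\rm ad}$ | convex classes | symmetric convex classes |
|---|---|---|
| $2\le\gamma\le4$ | $\gamma$ | $\gamma$ |
| $4<\gamma<6$ | $8/(6-\gamma)$ | $2\gamma-4$ |
| $\gamma\ge6$ | $\infty$ | $3\gamma/2-1$ |

The closest general results come from information-based complexity, where one counts exact measurements. There, deterministic adaptation gains at most a factor of two in error on symmetric convex sets (Gal and Micchelli, 1980). It can gain more without symmetry (Novak, 1995) or with randomization (Heinrich, 2024). Krieg, Novak and Ullrich (2025, 2026) bound these gains over all convex sets. Such results do not apply to (1), where the number of measurements is free and precision is what costs. To our knowledge, neither the threshold $\gamma=4$ nor the two boundaries above have been identified before.

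Section 2 fixes notation and recalls what a fixed design can do. Section 3 describes the extremal classes and procedures. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. The Appendix contains the proofs.

## 2 RECOVERY BY NON-ADAPTIVE SENSING

A *procedure* takes a fixed finite number of measurements (1) and returns an estimate $\hat\mu$. It may use a random seed $U$ independent of the signal and the noise. In an *adaptive* procedure, $a_t$ is a function of $(U,Y_1,\dots,Y_{t-1})$. In a *non-adaptive* one, it is a function of $U$ alone. The *error* is

$$\sup_{\mu\in K}\big(\mathbb E_\mu\|\hat\mu-\mu\|^2\big)^{1/2}.$$

Let $\mathcal E_{\rm ad}(K,\varepsilon)$ and $\mathcal E_{\rm na}(K,\varepsilon)$ be the infimal budgets that allow error at most $\varepsilon$. Put

$$\gamma_{\rm ad}(K)=\limsup_{\varepsilon\to0}\frac{\log\mathcal E_{\rm ad}(K,\varepsilon)}{\log(1/\varepsilon)},$$

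and define $\gamma_{\rm na}(K)$ likewise.

A *convex class* is a compact convex subset of $\ell_2$ with more than one point. It is *symmetric* if $K=-K$. The entropy $H(K,\delta)$ is the logarithm of the least number of closed balls of radius $\delta$ that cover $K$. We write $P_V$ for orthogonal projection onto $V$, and $C$ for constants that may change from line to line.

The basic non-adaptive method estimates $P_V\mu$, for a finite-dimensional subspace $V$, with error $C\delta$ and energy

$$\dim V\cdot H(P_VK,\delta)\,/\,\delta^2.\tag{2}$$

To see this, take a minimal $\delta$-cover of $P_VK$, with $N$ centers. If $N=1$, return the center. Otherwise spend energy $\phi=\delta^{-2}\log N$ on each vector of an orthonormal basis of $V$, and return the center $\hat z$ nearest to the rescaled data. Comparing $\hat z$ with a center within $\delta$ of $P_V\mu$ gives $\|\hat z-P_V\mu\|\le\delta+2G/\sqrt\phi$. Here $G$ is the maximum of zero and fewer than $N$ standard normal variables, so $\mathbb EG^2\le C\log N$.

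## 3 DISTILLATION ON GROUPS AND TREES

Two families of classes turn out to be extremal. The first consists of the group-sparse balls

$$B(J,m,\rho)=\Big\{\mu=(\mu_1,\dots,\mu_J)\in(\mathbb R^m)^J:\ \sum_b\|\mu_b\|\le\rho\Big\},$$

where $J$ is a power of two. Mixed-norm balls also underlie the separations of Heinrich (2024). We sense them by Algorithm 1, which applies DS to groups, with the median rule of Even-Dar et al. (2006) in place of a threshold at zero.

> **Algorithm 1: Group distillation.**
>
> **Input:** a power of two $k\le J$.
>
> **Initialize:** all $J$ groups survive.
>
> **Distillation:** for $j=0,\dots,\log_2(J/k)-1$, set $\sigma_j=(3/4)^j\rho/k$ and do the following.
>
> 1. For each surviving group $b$, draw a fresh $g_b$ uniformly from the sphere of radius $\sqrt m$ in $\mathbb R^m$.
> 2. Spend energy $m/\sigma_j^2$ to observe $X_b=\langle g_b,\mu_b\rangle+\sigma_jZ_b$.
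> 3. Retain the half of the surviving groups with the largest $|X_b|$.
>
> **Output:** estimate each of the $km$ remaining coordinates by one measurement of energy $k^2m/\rho^2$. Estimate the others by zero.

The second family is not symmetric. Take a binary tree of depth $h$ and a probability distribution $w$ on its $2^h$ leaves. Let $w(v)$ be the mass below the node $v$. Define

$$T(h,\rho)=\big\{(\rho\,w(v))_{v\ne\text{root}}:\ w\text{ a distribution on the leaves}\big\}.$$

Its elements are multiscale histograms of non-negative images with fixed total flux.

*Tree distillation* of width $k$ descends from the root, like the procedure of Soni and Haupt (2014). At each level it measures the children of the retained nodes with energy $10hk^2/\rho^2$ each. It retains the $k$ with the largest estimates, or all of them if there are fewer. It outputs the estimates clipped to $[0,\rho]$, and zero at unmeasured nodes.

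## 4 MAIN RESULTS

The first result locates the point at which feedback starts to matter.

**Theorem 4.1.** *For each $2<\gamma<4$ there is a constant $C_\gamma$ with the following property. If a convex class satisfies $\mathcal E_{\rm ad}(K,\varepsilon)\le A\varepsilon^{-\gamma}$ for all $\varepsilon>0$, then*

$$\mathcal E_{\rm na}(K,\varepsilon)\le C_\gamma A\,\varepsilon^{-\gamma}\quad\text{for all }\varepsilon>0.$$

*No such constant exists for $\gamma=4$. The unit $\ell_1$ ball in $\mathbb R^n$, with $n\ge4$ a power of two, satisfies the hypothesis with $A=Cn$ but has $\mathcal E_{\rm na}(K,1/3)\ge\frac12n\log n$.*

The logarithmic gain of DS therefore occurs exactly at the critical exponent. The second result limits the gain on symmetric classes at each single accuracy, with no assumption about rates.

**Theorem 4.2.** *Every symmetric convex class satisfies*

$$\mathcal E_{\rm na}(K,21\varepsilon)\le C\varepsilon\,\mathcal E_{\rm ad}(K,\varepsilon)^{3/2}\quad\text{for all }\varepsilon>0,$$

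*with $C$ absolute. If $K\subset\mathbb R^n$, then also $\mathcal E_{\rm na}(K,21\varepsilon)\le C\sqrt n\,\mathcal E_{\rm ad}(K,\varepsilon)$. Neither the power $3/2$ nor the order $\sqrt n$ can be improved, even if $21$ is replaced by a larger constant.*

The fixed design behind the first inequality is easy to describe: average the design that the adaptive procedure uses on pure noise, and amplify it. Both inequalities also hold when all procedures are restricted to coordinate measurements.

The main result describes all possible scaling laws. Let $G(\gamma)$ and $G_{\rm sym}(\gamma)$ be the functions in the second and third columns of the table in Section 1.

**Theorem 4.3.** *Let $2\le\gamma<\infty$ and $\gamma'\le\infty$. There is a convex class with $(\gamma_{\rm ad},\gamma_{\rm na})=(\gamma,\gamma')$ if and only if*

$$\gamma\le\gamma'\le G(\gamma).$$

*There is a symmetric convex class with these exponents if and only if*

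$$\gamma\le\gamma'\le G_{\rm sym}(\gamma).$$

Up to the threshold, the common rate is determined by entropy alone.

**Corollary 4.4.** *Let $K$ be a convex class and $p=\limsup_{\delta\to0}\log H(K,\delta)/\log(1/\delta)$. If $p\le1$, then $\gamma_{\rm ad}=\gamma_{\rm na}=2+2p$. If $H(K,\delta)\asymp\delta^{-p}$ with $0<p<1$, then*

$$\mathcal E_{\rm ad}(K,\varepsilon)\asymp\mathcal E_{\rm na}(K,\varepsilon)\asymp\varepsilon^{-2-2p}\quad\text{as }\varepsilon\to0.$$

## 5 EXAMPLES

Identify $L_2$ with $\ell_2$, and take closures of the following classes.

Convex functions from $[0,1]$ to $[0,1]$ have entropy of order $\delta^{-1/2}$ (Guntuboyina and Sen, 2013). They need energy of order $\varepsilon^{-3}$, with or without feedback.

A Sobolev ball of smoothness $s>d$ on $[0,1]^d$ has entropy of order $\delta^{-d/s}$ (Birman and Solomjak, 1967). It needs energy of order $\varepsilon^{-2-2d/s}$ in both settings. This holds even when derivatives are controlled only in $L_1$, so that the class contains localized features on which a sensor might hope to focus.

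Above the threshold, the adaptive rate no longer determines the non-adaptive one. A class that costs $\varepsilon^{-5}$ adaptively can cost up to $\varepsilon^{-6}$ with a fixed design if it is symmetric, and up to $\varepsilon^{-8}$ otherwise. Some convex class costs $\varepsilon^{-6}$ adaptively, up to logarithms, and has no polynomial non-adaptive rate at all.

## 6 DISCUSSION

The threshold has a simple interpretation. Any procedure must pay about $H^2/\varepsilon^2$ to resolve entropy $H$ at scale $\varepsilon$. For $H=\varepsilon^{-p}$ this is $\varepsilon^{-2-2p}$. For $p<2$, a convex class with this entropy has room for about $\varepsilon^{-2p/(2-p)}$ orthogonal spikes of height $\varepsilon$, and inspecting each costs $\varepsilon^{-2}$. Searching is thus more expensive than estimating exactly when $p>1$. Feedback saves only on the search.

Convexity cannot be dropped. In example (d) of Section 7.4, allow only point masses $w$. The non-adaptive lower bound is unchanged. An adaptive procedure can simply follow the larger child at each level, which costs $\varepsilon^{-2}$ up to logarithms.

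Some questions remain. Above the threshold, Theorem 4.3 determines exponents but not logarithmic factors. Our non-adaptive estimators search over covers and are not computationally efficient. Finally, the proof of Theorem 4.1 chooses a basis suited to $K$, so it does not produce a design in a prescribed coordinate system.

## 7 APPENDIX

We begin with an inequality that bounds information by the *square root* of the energy. Its proof tracks the posterior mean, as in stochastic localization (Eldan, 2020).

**Lemma 7.1.** *Let $\mu$ have a finitely supported prior inside a ball of radius $R$. The data of any procedure with budget $E$ carry mutual information at most $R\sqrt E/2$ about $\mu$.*

*Consequently, suppose the procedure has error at most $\varepsilon$ on $K$. If $N$ points of $K$ lie in a ball of radius $R$ and have pairwise distances at least $4\varepsilon$, then*

$$\log N\le1+R\sqrt E.\tag{3}$$

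*Proof.* Let $\mathcal F_t=\sigma(U,Y_1,\dots,Y_t)$ and $M_t=\mathbb E[\mu\mid\mathcal F_t]$. Put

$$v_t=\operatorname{Var}(\langle a_t,\mu\rangle\mid\mathcal F_{t-1}),\qquad \Delta_t=\mathbb E[\|M_t-M_{t-1}\|^2\mid\mathcal F_{t-1}].$$

Given $\mathcal F_{t-1}$, the variable $Y_t$ has variance $1+v_t$. Its covariance with $\langle a_t,M_t\rangle$ equals its covariance with $\langle a_t,\mu\rangle$, which is $v_t$. By Cauchy–Schwarz, $v_t^2\le(1+v_t)\|a_t\|^2\Delta_t$.

Step $t$ contributes information at most $\frac12\mathbb E\log(1+v_t)$, and $\log(1+v)\le v/\sqrt{1+v}$. The total information is therefore at most

$$\tfrac12\,\mathbb E\sum_t\|a_t\|\sqrt{\Delta_t}\le\tfrac12\Big(E\sum_t\mathbb E\Delta_t\Big)^{1/2}\le\tfrac12R\sqrt E.$$

The last step uses orthogonality of martingale increments.

For (3), put the uniform prior on the $N$ points. Rounding $\hat\mu$ to the nearest point fails with probability at most $1/4$. Fano's inequality gives $\frac34\log N-\log2\le R\sqrt E/2$. □

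**Lemma 7.2.** *If a procedure has error at most $\varepsilon$ on $K$, and $x,x'\in K$ satisfy $\|x-x'\|\ge4\varepsilon$, then $\mathbb E_x\sum_t\langle a_t,x-x'\rangle^2\ge1$.*

*Proof.* The event $\|\hat\mu-x\|<2\varepsilon$ has probability at least $3/4$ under $x$ and at most $1/4$ under $x'$. By Pinsker's inequality, the Kullback–Leibler divergence of the two laws is at least $1/2$. By the chain rule, it equals half the stated expectation. □

In particular, every convex class has $\gamma_{\rm ad}\ge2$.

**Lemma 7.3.** *Let $p>0$, and suppose that*

$$\mathcal E_{\rm ad}(K,\varepsilon)<\varepsilon^{-2-2p}\quad\text{for all }\varepsilon>0.\tag{4}$$

*Then $H(K,\delta)\le C_p\delta^{-p}$ for all $\delta>0$.*

*Proof.* If two points of $K$ are at distance $D$, Lemma 7.2 gives $D^{-2}\le(D/4)^{-2-2p}$. Hence $\operatorname{diam}K\le C_p$.

Let $\delta\le\operatorname{diam}K$. Apply (3), with $\varepsilon=\delta/4$, to a maximal $\delta$-separated subset of the part of $K$ in a ball of radius $2\delta$. This gives $H(K,\delta)\le H(K,2\delta)+C_p\delta^{-p}$. Sum over dyadic scales, noting that $H(K,\delta)=0$ for $\delta\ge\operatorname{diam}K$. □

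Both energies obey $\mathcal E(tK,t\varepsilon)=t^{-2}\mathcal E(K,\varepsilon)$. Any bound $\mathcal E_{\rm ad}(K,\varepsilon)\le A\varepsilon^{-2-2p}$ can therefore be turned into (4) by rescaling $K$ so that $A=1/2$.

Next we convert an entropy bound into a choice of sensing basis. We use the following theorem (Pisier, 1989, Chapter 7), in which $N(B,D)$ is the number of translates of $D$ needed to cover $B$.

> **Regular M-ellipsoids.** For each $0<q<2$ there is $c_q$ such that every symmetric convex body $B\subset\mathbb R^n$ admits a centered ellipsoid $D$ with $\max\{N(B,tD),N(D,tB)\}\le\exp(c_qn/t^q)$ for all $t\ge1$.

Dyadic iterations like the next one are familiar from the approximation of Gaussian processes (Pisier, 1989, Chapter 9; Li and Linde, 1999).

**Lemma 7.4.** *Let $0<p<q<2$. Let $K\subset\mathbb R^{2^\ell}$ be compact and convex, with $H(K,\delta)\le A\delta^{-p}$ for all $\delta>0$. Then there is an orthogonal decomposition $V_0\oplus\dots\oplus V_\ell$ with $\dim(V_0\oplus\dots\oplus V_j)=2^j$ and*

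$$H(P_{V_j}K,\delta)\le C\,2^{j(1-q/p)}\delta^{-q}\quad\text{for all }j\text{ and }\delta>0.\tag{5}$$

*The constant depends only on $A,p,q$.*

*Proof.* The symmetric convex set $L=K-K$ contains a translate of $K$. It satisfies $H(L,\delta)\le A'\delta^{-p}$ with $A'=2^{p+1}A$. It suffices to prove (5) for $L$.

Start with $W$ equal to the whole space. Given $W$ of dimension $n=2^j\ge2$, put $\sigma=n^{-1/p}$. Let $B$ be the sum of $P_WL$ and the ball of radius $\sigma$ in $W$, and let $D$ be its regular M-ellipsoid.

The body $B$ is covered by $e^{A'n}$ balls of radius $2\sigma$, so $D$ is covered by $e^{(A'+c_q)n}$ such balls. Let $s_1\ge\dots\ge s_n$ be the semi-axes of $D$. Projecting onto the first $n/2$ axes and comparing volumes gives

$$(s_{n/2}/2\sigma)^{n/2}\le e^{(A'+c_q)n}.$$

Thus $s_{n/2}\le M\sigma$, where $M=2e^{2(A'+c_q)}$.

Let $V_j$ be the span of the last $n/2$ axes. Then $P_{V_j}D$ lies in a ball of radius $M\sigma$. For $\delta\ge M\sigma$, the bound on $N(B,tD)$ with $t=\delta/(M\sigma)$ yields

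$$H(P_{V_j}L,\delta)\le c_qM^qn^{1-q/p}\delta^{-q}.$$

For $\delta<M\sigma$, use instead $A'\delta^{-p}\le A'M^{q-p}n^{1-q/p}\delta^{-q}$.

Replace $W$ by the span of the first $n/2$ axes and repeat. The line left at the end is $V_0$. For it, (5) follows from the bound $A'\delta^{-p}$, because an entropy smaller than $\log2$ is zero. □

For symmetric classes there is a second way to estimate a projection, whose cost does not involve its dimension. It uses tests between convex sets, combined as in Le Cam (1973) and Birgé (2006).

**Lemma 7.5.** *Let $K$ be a symmetric convex class on which some procedure with budget $E$ has error at most $\varepsilon$. Let $P$ be an orthogonal projection, and let the balls of radius $4\varepsilon$ about $z_1,\dots,z_N$ cover $PK$. Suppose that $\lambda\ge1$ and*

$$\#\{j:\|z_j-z_i\|\le u\varepsilon\}\le e^{\lambda u}\quad\text{for all }i\text{ and }u\ge1.$$

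*Then a fixed design of energy at most $1024\lambda E$ estimates $P\mu$ with error at most $21\varepsilon$.*

*Proof.* The operator $Q_0=\mathbb E_0\sum_ta_ta_t^{\top}$ has trace at most $E$. By Lemma 7.2, $\langle x,Q_0x\rangle\ge1$ whenever $x\in K$ and $\|x\|=4\varepsilon$. Delete the eigenvalues below $1/(32\varepsilon^2)$. This leaves a finite-rank operator $Q$ with $\langle x,Qx\rangle\ge1/2$ for the same $x$.

If $x,x'\in K$, then $(x-x')/2$ and its shorter multiples lie in $K$. Hence

$$\langle x-x',Q(x-x')\rangle\ge\frac{\|x-x'\|^2}{32\varepsilon^2}\quad\text{whenever }\|x-x'\|\ge8\varepsilon.\tag{6}$$

Use a design matrix $\Phi$ with $\Phi^\top\Phi=1024\lambda Q$.

The cells $K_i=\{x\in K:\|Px-z_i\|\le4\varepsilon\}$ are compact and convex. Discard the empty ones, and put $u_{ij}=\|z_i-z_j\|/\varepsilon$. If $u_{ij}\ge16$, then $K_i$ and $K_j$ are at distance at least $u_{ij}\varepsilon/2$. By (6), the convex sets $\Phi K_i$ and $\Phi K_j$ are then at squared distance at least $8\lambda u_{ij}^2$. The hyperplane bisecting a shortest segment between them gives a test with both error probabilities at most $e^{-\lambda u_{ij}^2}$.

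Run all these tests on the same data. Let $D_i$ be the largest $\|z_i-z_j\|$ among those $j$ that beat $i$, or zero if there are none. Output $z_{\hat\imath}$, where $\hat\imath$ minimizes $D_i$.

Suppose $\mu\in K_i$. If $u_{i\hat\imath}\ge16$, one of $i,\hat\imath$ beats the other, so $\|z_{\hat\imath}-z_i\|\le\max(D_i,D_{\hat\imath})=D_i$. In all cases, $\|z_{\hat\imath}-P\mu\|\le20\varepsilon+D_i$. Finally,

$$\mathbb E_\mu D_i^2\le\varepsilon^2\sum_{r\ge16}(r+1)^2e^{\lambda(r+1)}e^{-\lambda r^2}\le\varepsilon^2.\qquad\square$$

The last two lemmas analyze the classes of Section 3. In both, $\kappa=\rho^2/\varepsilon^2$.

Their lower bounds use the following fact. Suppose two equally likely signals are at distance $2\beta$, and a fixed design maps them to means at distance at most $1$. The two laws are then within $1/2$ in total variation, so the Bayes squared error along the line joining the signals is at least $\beta^2/2$. Our priors do not depend on the design, so random designs are handled by conditioning on $U$.

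**Lemma 7.6.** *For $K=B(J,m,\rho)$,*

$$\varepsilon^2\mathcal E_{\rm ad}(K,\varepsilon)\le C\big(Jm\kappa+m^2\min(\kappa,J)^2\big),\qquad \mathcal E_{\rm na}(K,\rho/3)\ge\frac{Jm^2}{8\rho^2}.$$

*Proof.* The random vectors of Algorithm 1 satisfy $\Pr(|\langle g,x\rangle|\le s)\le s/\|x\|$. This is immediate for $m=1$, and follows from $\arcsin y\le\pi y/2$ for $m=2$. For $m\ge3$, the density of $\langle g,x\rangle/\|x\|$ is at most $1/\sqrt{2\pi}$.

Condition on the $J_j=J2^{-j}$ groups that reach step $j$. Group $b$ is discarded only if

$$|\langle g_b,\mu_b\rangle|\le\sigma_j|Z_b|+\frac2{J_j}\sum_{b'\ne b}|X_{b'}|.$$

The right side is independent of $g_b$, and its mean is at most $2\rho/J_j+3\sigma_j$. So $b$ is discarded with probability at most $(2\rho/J_j+3\sigma_j)/\|\mu_b\|$. The expected squared norm lost at step $j$ is therefore at most $\rho(2\rho/J_j+3\sigma_j)$.

These losses sum to at most $14\rho^2/k$, and the output step adds $\rho^2/k$. The energy used is at most

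$$\sum_j\frac{J_jm}{\sigma_j^2}+\frac{k^3m^2}{\rho^2}\le\frac{9Jmk^2+m^2k^3}{\rho^2}.$$

If $\kappa\le1$, no measurement is needed. Otherwise take a power of two $k\in[15\kappa,30\kappa)$. If $k\le J$, run Algorithm 1. If $k>J$, measure all coordinates equally, at cost $(Jm)^2/\varepsilon^2$. This proves the first bound.

For the second, activate one uniformly chosen group and give it independent entries $\pm\rho/\sqrt m$. If $E\le Jm^2/(8\rho^2)$, at least half the columns of the design have squared norm at most $m/(4\rho^2)$. Flipping the sign of such a coordinate moves the mean of the data by at most $1$. Conditioning on the active group and the other signs shows that each such coordinate contributes at least $\rho^2/(2Jm)$ to the risk. The total is at least $\rho^2/4$. □

**Lemma 7.7.** *For $K=T(h,\rho)$ and $d=2^h$,*

$$\varepsilon^2\mathcal E_{\rm ad}(K,\varepsilon)\le Ch^5\min(\kappa,d)^2,\qquad \mathcal E_{\rm na}(K,\rho/3)\ge\frac d{8\rho^2}.$$

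*Proof.* Tree distillation of width $k\le d$ uses energy at most $20h^2k^3/\rho^2$. Outside an event of probability $4khe^{-5h}$, every measured coordinate is estimated within $\rho/k$.

Suppose this accuracy holds. A dropped node then has mass at most $3/k$, since one of the $k$ retained nodes has mass at most $1/k$. Every unmeasured node descends from a dropped one. Each level therefore contributes squared error at most $2k(\rho/k)^2+3\rho^2/k=5\rho^2/k$.

On the exceptional event the squared error is at most $2d\rho^2$. Since $e^{5h}\ge8d^3$, the total risk is at most $6h\rho^2/k$.

If $h\kappa\le1$, the zero estimate suffices. Otherwise take $k=\lceil6h\kappa\rceil$. If this exceeds $d$, measure all coordinates equally instead, at cost at most $(2d)^2/\varepsilon^2$. This proves the first bound.

For the second, let $w$ be a point mass at a uniformly chosen leaf. The signals of sibling leaves $v,v'$ differ by $\rho(e_v-e_{v'})$. For a design $\Phi$ of energy $E$, the quantities $\|\Phi(e_v-e_{v'})\|^2$ sum to at most $2E$ over the $d/2$ pairs. If $E\le d/(8\rho^2)$, at least half the pairs therefore have means within distance $1$. Conditioning on the pair gives risk at least $\rho^2/8$. □

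### 7.1 PROOF OF THEOREM 4.1

Write $\gamma=2+2p$, so that $0<p<1$, and rescale to obtain (4). Lemma 7.3 gives $H(K,\delta)\le C_p\delta^{-p}$. Fix $q\in(2p,2)$ and $\varepsilon>0$.

By compactness, there is $\ell$ such that the coordinates beyond $2^\ell$ have norm at most $\varepsilon$ on $K$. Estimate them by zero, and apply Lemma 7.4 to the projection of $K$ on the first $2^\ell$ coordinates.

The subspaces $V_j$ with $2^j\le\varepsilon^{-p}$ have total dimension at most $\varepsilon^{-p}$. Measuring them directly gives error at most $\varepsilon$ with energy $\varepsilon^{-2-2p}$.

For each remaining $j$, put $u_j=2^j\varepsilon^p>1$ and $\delta_j=\varepsilon u_j^{-\eta}$. By (2) and (5), $P_{V_j}\mu$ can be estimated with error $C\delta_j$ and energy at most

$$C\,2^{j(2-q/p)}\delta_j^{-2-q}=C\varepsilon^{-2-2p}\,u_j^{\,2-q/p+\eta(2+q)}.$$

Because $q>2p$, the last exponent is negative for a small fixed $\eta>0$. The energies and the squared errors then form convergent geometric series. We obtain error $C\varepsilon$ with energy $C\varepsilon^{-\gamma}$, where the constants depend only on $\gamma$. Undoing the rescaling proves the first claim.

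The $\ell_1$ ball is $B(n,1,1)$, so Lemma 7.6 gives $\mathcal E_{\rm ad}\le Cn\varepsilon^{-4}$. The lower bound is the standard one (compare Candès and Davenport, 2013). For $\mu$ uniform on the $n$ coordinate vectors, a non-adaptive design carries information at most $E/(2n)$. Error $1/3$ and Fano's inequality force $E/(2n)\ge\frac34\log n-\log2\ge\frac14\log n$. □

### 7.2 PROOF OF THEOREM 4.2

Let $E>\mathcal E_{\rm ad}(K,\varepsilon)$. If $K$ has no point of norm $4\varepsilon$, the zero estimate suffices. Otherwise Lemma 7.2 gives $\varepsilon\sqrt E\ge1/4$.

Take a maximal $4\varepsilon$-separated subset of $K$. By (3), it satisfies the hypothesis of Lemma 7.5 with $P=I$ and $\lambda=1+\varepsilon\sqrt E\le5\varepsilon\sqrt E$. This gives the first inequality.

In $\mathbb R^n$, the operator $Q=I/(32\varepsilon^2)$ also satisfies (6). Using the cheaper of the two designs costs at most

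$$C\varepsilon\sqrt E\,\min(E,n/\varepsilon^2)\le C\sqrt n\,E.$$

For coordinate procedures both choices of $Q$ are diagonal, so the resulting design also uses only coordinate measurements.

For sharpness, take $K=B(m,m,1)$ and $n=m^2$. By Lemma 7.6, $\mathcal E_{\rm ad}(K,\varepsilon)=O(n)$ for each fixed $\varepsilon$, whereas $\mathcal E_{\rm na}(K,1/3)\ge n^{3/2}/8$. □

### 7.3 PROOF OF THEOREM 4.3: NECESSITY

Clearly $\gamma_{\rm ad}\le\gamma_{\rm na}$. For any $\gamma>\gamma_{\rm ad}$ there is $A$ with $\mathcal E_{\rm ad}(K,\varepsilon)\le A\varepsilon^{-\gamma}$ for all $\varepsilon$. Theorem 4.1 therefore settles the case $\gamma_{\rm ad}<4$. When $\gamma_{\rm ad}\ge6$, Theorem 4.2 gives the symmetric bound, and the general bound is vacuous.

Suppose $4\le\gamma_{\rm ad}<6$. Choose $1<p<q<2$ with $2+2p>\gamma_{\rm ad}$, rescale to obtain (4), and let $\varepsilon<1/2$. Truncate and decompose as in Section 7.1.

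Since an entropy below $\log2$ is zero, (5) places $P_{V_j}K$ in a single ball of radius $C2^{-j(1/p-1/q)}$. Put

$$n_*=\varepsilon^{-pq/(q-p)}.$$

The components with $2^j>n_*$ can thus be estimated by fixed points, with total error $C\varepsilon$.

There are $O(\log(1/\varepsilon))$ other components, and we estimate each with error $C\varepsilon$. The resulting logarithmic factors in total error and energy do not affect exponents. By (2) and (5), component $j$ costs at most

$$C\,2^{j(2-q/p)}\varepsilon^{-2-q}.\tag{7}$$

This increases with $j$, and equals $Cn_*\varepsilon^{-2}$ at $2^j=n_*$. Hence $\gamma_{\rm na}\le2+pq/(q-p)$. Letting $q\uparrow2$ gives

$$\gamma_{\rm na}\le\frac4{2-p}.\tag{8}$$

Letting $2+2p\downarrow\gamma_{\rm ad}$ gives $\gamma_{\rm na}\le8/(6-\gamma_{\rm ad})$.

Now let $K$ be symmetric. For $2^j\le\varepsilon^{-2p}$, the cost (7) is at most $C\varepsilon^{q-2-4p}$. For $2^j>\varepsilon^{-2p}$, (5) gives $H(P_{V_j}K,\varepsilon)\le C\varepsilon^{q-2p}$. For these components, apply Lemma 7.5 to $K$ with

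$$P=P_{V_j},\qquad E=\varepsilon^{-2-2p},\qquad \lambda=1+H(P_{V_j}K,\varepsilon).$$

Since $q<2p$, the cost is again at most $C\varepsilon^{q-2-4p}$. Thus $\gamma_{\rm na}\le4p+2-q$, and the same two limits give $\gamma_{\rm na}\le2\gamma_{\rm ad}-4$. □

### 7.4 PROOF OF THEOREM 4.3: SUFFICIENCY

Write $\gamma=2+2p$. We take $K=\prod_{i\ge1}K_i$, with the factors on disjoint sets of coordinates. The factor $K_i$ has scale $\rho=2^{-i}$ and is one of the following. The last column comes from Lemmas 7.6 and 7.7.

| | range | $K_i$ | lower bound on $8\mathcal E_{\rm na}(K_i,\rho/3)$ |
|---|---|---|---|
| (a) | $1\le p\le2$ | $B(\rho^{-2},\lceil\rho^{2-2p}\rceil,\rho)$ | $\rho^{-4p}$ |
| (b) | $p\ge2$ | $B(m,m,\rho)$, $m=2^{\lceil pi\rceil}$ | $\rho^{-2-3p}$ |
| (c) | $1\le p<2$ | $T(\lceil2pi/(2-p)\rceil,\rho)$ | $\rho^{-4/(2-p)}$ |
| (d) | $p=2$ | $T(i^2,\rho)$ | $\rho^{-i}$ |

Elements of $K_i$ have norm at most $Ci2^{-i}$, so $K$ is a convex class. It is symmetric in cases (a) and (b).

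We claim that in every case

$$\mathcal E_{\rm ad}(K_i,\varepsilon)\le Ci^{10}\varepsilon^{-2-2p}.\tag{9}$$

Note that $\rho^{-2p}\kappa^p=\varepsilon^{-2p}$. In cases (a) and (b) we may assume $\kappa\ge1$, since otherwise no energy is needed.

- In (a), $Jm\kappa\le2\rho^{-2p}\kappa^p$ and $m^2\min(\kappa,J)^2\le m^2J^{2-p}\kappa^p\le4\rho^{-2p}\kappa^p$.
- In (b), both terms of Lemma 7.6 are at most $m^2\kappa^2\le4\rho^{-2p}\kappa^p$.
- In (c), $\min(\kappa,d)^2\le d^{2-p}\kappa^p\le2\rho^{-2p}\kappa^p$.
- In (d), $\kappa^2\le\varepsilon^{-4}$.

This proves (9).

For small $\varepsilon$, let $i_0=\lceil2\log_2(1/\varepsilon)\rceil$. Estimate the first $i_0$ factors with error $\varepsilon/\sqrt{i_0}$ each, and the rest by zero. The total error is at most $2\varepsilon$, so (9) gives $\gamma_{\rm ad}(K)\le\gamma$.

Fixing all factors but one shows that $\mathcal E_{\rm na}(K,\varepsilon)\ge\mathcal E_{\rm na}(K_i,\varepsilon)$. Hence $\gamma_{\rm na}(K)\ge G_{\rm sym}(\gamma)$ in cases (a) and (b), and $\gamma_{\rm na}(K)\ge G(\gamma)$ in cases (c) and (d). The function $G_{\rm sym}$ is strictly increasing, and so is $G$ on $[2,6]$. Section 7.3 therefore forces equality in both exponents.

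Next we realize the diagonal. For any $p\ge0$, let $K_i$ be the Euclidean ball of radius $\rho$ in dimension $m=\lceil\rho^{-p}\rceil$. For $\varepsilon<\rho$, direct measurement costs $m^2/\varepsilon^2\le4\varepsilon^{-2-2p}$. So $\gamma_{\rm na}(K)\le\gamma$, as above.

The ball contains $2^m$ points at mutual distances at least $\rho/2$. Then (3) gives $m\log2\le1+\rho\sqrt{\mathcal E_{\rm ad}(K,\rho/8)}$. Together with $\gamma_{\rm ad}\ge2$, this shows that the symmetric class $K$ has exponents $(\gamma,\gamma)$.

Finally, let $\gamma<\gamma'\le G(\gamma)$. Choose $\gamma_0\in(4,\gamma]$ with $G(\gamma_0)=\gamma'$, taking $\gamma_0=6$ if $\gamma'=\infty$. Each exponent of a product of two classes is the larger of the corresponding exponents of its factors. The product of the classes with exponents $(\gamma_0,\gamma')$ and $(\gamma,\gamma)$ therefore has exponents $(\gamma,\gamma')$. The same argument applies to $G_{\rm sym}$. □

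### 7.5 PROOF OF COROLLARY 4.4

Lemma 7.3 gives $\gamma_{\rm ad}\ge2+2p$. The design in Section 7.1 and the bound (8) use only convexity and an upper bound on entropy. Applying them with entropy exponents decreasing to $p$ gives $\gamma_{\rm na}\le2+2p$ for $p\le1$.

Suppose now that $H(K,\delta)\asymp\delta^{-p}$ with $0<p<1$. Section 7.1 gives $\mathcal E_{\rm na}(K,\varepsilon)\le C\varepsilon^{-2-2p}$. For the converse, cover $K$ by balls of radius $M\varepsilon$ and apply (3) in each. For a large constant $M$ and small $\varepsilon$,

$$c\,\varepsilon^{-p}\le H(K,4\varepsilon)-H(K,M\varepsilon)\le1+M\varepsilon\sqrt{\mathcal E_{\rm ad}(K,\varepsilon)},$$

with $c>0$. This is the matching lower bound. □
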